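\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\lR}{\mathbb{R}}
\newcommand{\lZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ee}{\varepsilon}
\newcommand{\dist}{{\rm dist}}
\newcommand{\pers}{{\rm pers}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\conv}{\mathop{\rm conv}}
\newcommand{\dB}{d_{\rm B}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\dW}{d_{{\rm W}_p}}
\newcommand{\kG}{k_{\rm G}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inn}[2]{\langle #1, #2 \rangle}

\title{A characterization of the stable weight factors\\ for kernel embeddings of persistence diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods for persistence diagrams damp the birth-death pairs $(b,d)$ near the diagonal by a weight, and the amount of damping decides whether the resulting vector is stable.
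For point sets in $\lR^n$, Kusano, Fukumizu and Hiraoka proved Lipschitz stability in the bottleneck distance for weights of order $(d-b)^\alpha$ with $\alpha>n+1$, and asked which weights are stable.
We answer this question for \v{C}ech diagrams of every positive degree.
We give a necessary and sufficient condition for Lipschitz stability in the bottleneck, Hausdorff and $p$-Wasserstein distances, valid for all weights and indeed for all linear vectorizations.
In particular, the weight $(d^2-b^2)^{(n+1)/2}$ is bottleneck stable, which halves the required order of vanishing at the diagonal, and every bottleneck stable weight is at most a constant multiple of it on bounded sets.
The main tool is a sharp endpoint bound on a weighted total persistence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A persistence diagram \cite{ELZ02} records the scales $b<d$ at which each topological feature of a data set is born and dies.
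Most statistical procedures need vectors as input, and a common way to produce one is to attach a vector to each pair $(b,d)$ and to add these up.
A noisy point set can have arbitrarily many pairs with $d-b$ small, so such a sum is stable only if these pairs are damped.
On the other hand, short-lived features may carry the information of interest, and one would like to damp them as little as possible.
This paper determines how much damping is needed.

\subsection{Weighted topological descriptor}

Let $D_q(X)$ be the $q$-th persistence diagram of the union of balls around a finite set $X\subset\lR^n$.
Kusano, Fukumizu and Hiraoka \cite{KFH17} represent it by the vector
\begin{equation}
\label{eq:embedding}
\sum_{x\in D_q(X)} w(x)\,\kG(\cdot,x),
\end{equation}
where $\kG$ is a Gaussian kernel and $w$ is a weight.
Their persistence weighted Gaussian kernel (PWGK) uses $w_{\rm arc}(b,d)=\arctan(\kappa(d-b)^\alpha)$.
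Their main theorem states that, for $\alpha>n+1$ and point sets in a fixed compact region, \eqref{eq:embedding} is a Lipschitz function of the diagram in the bottleneck distance.
It is therefore also a Lipschitz function of $X$ in the Hausdorff distance.
In their conclusion they ask which weights are stable for the bottleneck or $p$-Wasserstein distance.

\subsection{Contribution}

Let $n\ge2$ and $1\le q\le n-1$. Our answer is expressed by the function
\begin{equation}
\label{eq:rho}
\rho(b,d):=d\,(d^2-b^2)^{\frac{n-1}{2}}.
\end{equation}
\begin{itemize}
\item[(i)] For $1\le p\le\infty$, the vector \eqref{eq:embedding} is Lipschitz in the $p$-Wasserstein distance on every bounded region of $\lR^n$ if and only if, on every bounded set of birth-death pairs,
\[
|w(x)-w(y)|\le {\rm const}\cdot(\rho(x)+\rho(y))^{1-\frac1p}\norm{x-y}_\infty .
\]
Hausdorff stability is equivalent to the case $p=\infty$.
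No regularity of $w$ is assumed, the same criterion holds for every linear vectorization, and the Lipschitz constant is estimated from both sides (Theorem \ref{thm:main} and Corollary \ref{cor:kernel}).

\item[(ii)] The weight $w_*=\arctan(\kappa(d^2-b^2)^{(n+1)/2})$ is bottleneck stable, and up to constants it is the largest such weight (Corollary \ref{cor:weights}).
In $\lR^3$ it vanishes to order $2$ at the diagonal, whereas the theorem of \cite{KFH17} requires an order above $4$.

\item[(iii)] The sufficiency in (i) comes from the inequality $\sum_{x\in D_q(X)}\rho(x)\le C_nR^n$ for $X$ in a ball of radius $R$ (Theorem \ref{thm:total}).
It is critical in two ways: both the degree of homogeneity $n$ and the order of vanishing $(n-1)/2$ are the smallest possible, and there is no logarithmic loss.
\end{itemize}

\subsection{Related works}

The proof in \cite{KFH17} uses the result of Cohen-Steiner, Edelsbrunner, Harer and Mileyko \cite{CEHM10} that $\sum(d-b)^s$ is bounded for $s>n$.
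The closest later work is by Divol and Polonik \cite{DP19}.
They treat general linear vectorizations with weights $\tilde w(d-b)$ satisfying $|\tilde w'(t)|\le {\rm const}\cdot t^{\alpha-1}$.
Their estimates give Lipschitz stability in the $p$-Wasserstein distance for $\alpha>1+n(1-1/p)$ and H\"older stability in the bottleneck distance for $\alpha>n$, and they show that continuity can fail for $\alpha\le n$.
The short passage from a total persistence bound to stability (Proposition \ref{prop:upper}) follows \cite{KFH17,DP19}.
Arnal, Cohen-Steiner and Divol \cite{ACD24} replace $n$ by the intrinsic dimension for well-spaced or random samples of generic submanifolds; we make no assumption on the point sets.

On the space of all abstract diagrams the question has a different answer.
There, no non-trivial additive kernel is Lipschitz for $p>1$ \cite{RHBK15}; see \cite{DL21,ST20} for general linear vectorizations and \cite{FA26} for the PWGK with $p=1$.

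For $q=0$, inequality (iii) is the classical bound on the sum of the $n$-th powers of the edge lengths of a minimal spanning tree, which goes back to \cite{GP68}.
The exponent $(n-1)/2$ appears in Fu's work on the critical values of distance functions \cite{Fu85}.
In the plane, Rataj and Zaj\'i\v{c}ek \cite{RZ20} found an optimal summability condition on the gaps between critical values, with the same two exponents as $\rho$.
These results concern the set of critical values and do not count generators, many of which can share their birth and death.
Guillaume \cite{Gu26} bounds the first Betti number of planar parallel sets integrated over the radius.

Our proof of (iii) uses two known devices.
One is smoothing by sup-convolution \cite{LL86}, which for unions of balls is closely related to skin surfaces \cite{Ed99}.
The other is counting by polynomial approximation and B\'ezout's theorem, as in Yomdin \cite{Yo83} and, for barcodes, Buhovsky et al.\ \cite{BPPPSS26}.
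A count made separately at each scale loses a logarithm at the critical exponent.
We remove this loss by a random flattening, whose cost is controlled at all scales by one finite measure.

Section \ref{sec:background} fixes the notation, and Section \ref{sec:main} derives the characterization.
The total persistence bound is proved in Appendix \ref{sec:total}, and the point sets that show necessity are constructed in Appendix \ref{sec:lemmata}.

\section{Backgrounds}
\label{sec:background}

Throughout, $n\ge2$, point sets are finite and non-empty, and homology has coefficients in a fixed field.
We write $|\cdot|$ for the Euclidean norm, $B(a;r)$ for a closed ball in $\lR^n$, and $B_R=B(0;R)$.
The letter $C$ denotes positive constants that depend only on $n$ and may change from line to line.

\subsection{Persistence diagram}

For $X\subset\lR^n$, let $\dist_X$ be the distance to $X$ and let $X_r=\{z\in\lR^n\mid\dist_X(z)\le r\}$.
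The persistent homology $(H_q(X_r))_{r\ge0}$ is a finite sum of interval modules $[b,d)$.
The multiset of the pairs $x=(b,d)$, called {\em generators}, is the persistence diagram $D_q(X)$.
The balls are always taken in $\lR^n$, so this is the diagram of the Euclidean \v{C}ech filtration.
We discard the generator $(0,\infty)$ of $D_0(X)$ and put $\pers(x)=d-b$.
The diagram is empty for $q\ge n$, and $b>0$ when $q\ge1$.
If $X\subset B_R$, then $X_r$ is star-shaped for $r\ge R$, so that $d\le R$.
For a function $F$, the diagram of its sub-level sets is denoted by $D_q(F)$.

Let $\Pi_X(z)$ be the set of points of $X$ nearest to $z$.
A point $c$ is {\em critical} for $X$ if $c\in\conv\Pi_X(c)$, and $\dist_X(c)$ is then a {\em critical value}.
Such a point is the center of the smallest ball containing $\Pi_X(c)$, so there are finitely many.
By the isotopy lemma for distance functions (\cite{Gr93}; see \cite[Lemma 2.1]{ACD24}), both coordinates of every generator are critical values.

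\subsection{Stability of persistence diagrams}

Let $\Delta$ be the diagonal of $\lR^2$, taken with infinite multiplicity.
For $1\le p\le\infty$, the {\em $p$-Wasserstein distance} $\dW(D,E)$ is the least $\ell^p$-norm of the numbers $\norm{x-\gamma(x)}_\infty$ over all bijections $\gamma:D\cup\Delta\to E\cup\Delta$.
The case $p=\infty$ is the {\em bottleneck distance} $\dB$.
The Hausdorff distance is denoted by $\dH$.

\begin{prop}[\cite{CEH07,CdSGO16}]
\label{prop:bottleneck}
If $F,G:\lR^n\to\lR$ are continuous and tend to $+\infty$ at infinity, then $\dB(D_q(F),D_q(G))\le\sup|F-G|$.
In particular, $\dB(D_q(X),D_q(Y))\le\dH(X,Y)$.
\end{prop}

\subsection{Kernel embedding}

Let $\kG(x,y)=\exp(-|x-y|^2/2\sigma^2)$, and let $\cH$ be its reproducing kernel Hilbert space.
The reproducing property and the inequality $1-e^{-t}\le t$ give
\begin{equation}
\label{eq:gauss}
\norm{\kG(\cdot,x)}_{\cH}=1,\qquad
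\norm{\kG(\cdot,x)-\kG(\cdot,y)}_{\cH}\le\frac{\sqrt2}{\sigma}\norm{x-y}_\infty .
\end{equation}
The vector \eqref{eq:embedding} is the kernel embedding into $\cH$ of the measure that puts mass $w(x)$ at each generator $x$.

\section{Stable kernel methods for persistence diagrams}
\label{sec:main}

Unless stated otherwise, $1\le q\le n-1$, $1\le p\le\infty$, and
\[
\nu:=1-\frac1p,\qquad c_0:=\frac{1}{16\sqrt n}.
\]

\subsection{Vectorization of persistence diagrams}

Put $\Omega=\{(b,d)\mid 0<b\le d\}$ and $\Omega_R=\{(b,d)\in\Omega\mid d\le R\}$.
Let $\phi$ be any map from $\Omega$ to a real normed space that is zero on the diagonal.
It defines the {\em linear vectorization} $\Phi(D)=\sum_{x\in D}\phi(x)$.
Let $L_{p,R}(\phi)\in[0,\infty]$ be the infimum of the constants $L$ such that
\begin{equation}
\label{eq:lip}
\norm{\Phi(D_q(X))-\Phi(D_q(Y))}\le L\,\dW(D_q(X),D_q(Y))\quad\text{for all finite }X,Y\subset B_R .
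\end{equation}
Define $L_{{\rm H},R}(\phi)$ in the same way with $\dH(X,Y)$ on the right.
By Proposition \ref{prop:bottleneck}, $L_{{\rm H},R}\le L_{\infty,R}$.
We call $\Phi$ {\em $\dW$-stable} (resp.\ {\em $\dH$-stable}) if $L_{p,R}(\phi)$ (resp.\ $L_{{\rm H},R}(\phi)$) is finite for every $R$.

We will compare these constants with a quantity that involves no point sets:
\[
[\phi]_{p,R}:=\sup\frac{\norm{\phi(x)-\phi(y)}}{(\rho(x)+\rho(y))^{\nu}\norm{x-y}_\infty},
\]
where $x\neq y$ range over $\Omega_R$ and are not both on the diagonal.
It can be estimated by differentiation.

\begin{lem}
\label{lem:gradient}
Let $\psi:\Omega_R\to\lR$ be continuous, and locally Lipschitz in the interior of $\Omega_R$.
If $|\partial_b\psi|+|\partial_d\psi|\le K\rho^\nu$ almost everywhere, then $[\psi]_{p,R}\le3K$.
\end{lem}

\begin{proof}
By continuity it suffices to consider interior points $x,y$.
In the coordinates $(d,\pers)$, the interior is the convex set $0<\pers<d<R$, and $\rho$ increases in each coordinate.
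Let $x'$ be the coordinatewise minimum of $x$ and $y$, which is again an interior point.
On the segments $[x,x']$ and $[x',y]$ we have $\rho\le\rho(x)+\rho(y)$, and their total $\ell^\infty$-length in the $(b,d)$-plane is at most $3\norm{x-y}_\infty$.
Integrate the gradients of mollifications of $\psi$ along these segments and pass to the limit.
\end{proof}

\subsection{Stability of the vectorization}

The following estimate is the core of the paper. Its proof is given in Appendix \ref{sec:total}.

\begin{thm}
\label{thm:total}
For every finite $X\subset\lR^n$, every $q\ge0$ and every $r>0$,
\[
\sum_{(b,d)\in D_q(X),\ d\le r} d\,(d^2-b^2)^{\frac{n-1}2}\le C\,\vol(X_r).
\]
In particular, $\sum_{x\in D_q(X)}\rho(x)\le CR^n$ if $X\subset B_R$.
\end{thm}

\begin{prop}
\label{prop:upper}
We have $L_{p,R}(\phi)\le CR^{n\nu}[\phi]_{p,R}$.
This also holds for $q=0$ if the points with $b=0$ are included in $\Omega$.
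\end{prop}

\begin{proof}
Take an optimal bijection for $D_q(X)$ and $D_q(Y)$, and list the matched pairs that contain a generator as $(x_i,y_i)$.
A generator matched to the diagonal may be assumed to be matched to its nearest diagonal point, so all $x_i,y_i$ lie in $\Omega_R$.
By H\"older's inequality,
\begin{align*}
\norm{\Phi(D_q(X))-\Phi(D_q(Y))}
&\le[\phi]_{p,R}\sum_i(\rho(x_i)+\rho(y_i))^\nu\norm{x_i-y_i}_\infty\\
&\le[\phi]_{p,R}\Bigl(\sum_i(\rho(x_i)+\rho(y_i))\Bigr)^{\nu}\dW(D_q(X),D_q(Y)).
\end{align*}
Since $\rho$ is zero on the diagonal, Theorem \ref{thm:total} bounds the last sum by $CR^n$.
\end{proof}

For the converse we realize about $R^n/\rho(x)$ copies of a generator $x$ and move them together, while the rest of the diagram stays fixed.

\begin{prop}
\label{prop:lower}
Let $L=L_{p,R}(\phi)$, or let $p=\infty$ and $L=L_{{\rm H},R}(\phi)$.
Then $R^{n\nu}[\phi]_{p,c_0R}\le CL$.
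\end{prop}

\begin{proof}
Assume $L<\infty$.
The distance $\dW$ between one-point diagrams $\{x\}$ and $\{y\}$ is at most $\norm{x-y}_\infty$.
So, for either choice of $L$, Lemma \ref{lem:single} shows that $(t,d)\mapsto\phi(d\sin t,d)$ is Lipschitz on $(0,\pi/2]\times(0,R]$.
Hence $\phi$ is continuous on $\Omega_R$ and locally Lipschitz in its interior.
Let $\psi$ be the composition of $\phi$ with a linear functional of norm at most one.

Let $x$ be an interior point of $\Omega_{c_0R}$ and put $x_\ee=x-(\ee,\ee)$.
Lemmas \ref{lem:many} and \ref{lem:move} give an integer $N\ge R^n/(C\rho(x))$ with the following property.
For every sufficiently small $\ee>0$ there are $\delta_0>0$ and finite sets $X^\delta\subset B_R$, $\delta\in[0,\delta_0]^2$, such that $\dH(X^\delta,X^0)\le\norm\delta_\infty$ and $D_q(X^\delta)$ arises from $D_q(X^0)$ by moving $N$ copies of $x_\ee$ to $x_\ee-\delta$.
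The two diagrams are at distance $\dW\le N^{1/p}\norm\delta_\infty$. Therefore
\[
N\,|\psi(x_\ee-\delta)-\psi(x_\ee)|\le LN^{1/p}\norm\delta_\infty .
\]
For small $\ee$ we also have $\rho(x)\le2\rho(x_\ee)$.
Thus, for all sufficiently small $\ee>0$, the inequality
\begin{equation}
\label{eq:ae}
|\partial_b\psi|+|\partial_d\psi|\le CLR^{-n\nu}\rho^\nu
\end{equation}
holds at $x_\ee$ whenever $\psi$ is differentiable there.

Let $\mathcal N$ be the measurable set of interior points of $\Omega_{c_0R}$ at which $\psi$ is differentiable and \eqref{eq:ae} fails.
On a line parallel to the diagonal, every point of $\mathcal N$ is the upper end of an open segment that avoids $\mathcal N$.
These segments are pairwise disjoint, so the line meets $\mathcal N$ in a countable set.
By the theorems of Fubini and Rademacher, \eqref{eq:ae} holds almost everywhere in $\Omega_{c_0R}$.
Apply Lemma \ref{lem:gradient} and take the supremum over the functionals.
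\end{proof}

The two propositions and the inequality $L_{{\rm H},R}\le L_{\infty,R}$ prove the main result.

\begin{thm}
\label{thm:main}
Let $1\le q\le n-1$ and $1\le p\le\infty$, and let $\phi$ be any map from $\Omega$ to a normed space that is zero on the diagonal.
Then, for every $R>0$,
\[
C^{-1}R^{n(1-\frac1p)}[\phi]_{p,c_0R}\ \le\ L_{p,R}(\phi)\ \le\ CR^{n(1-\frac1p)}[\phi]_{p,R},
\]
and $L_{{\rm H},R}(\phi)$ satisfies the same bounds as $L_{\infty,R}(\phi)$.
Consequently, $\Phi$ is $\dW$-stable if and only if $[\phi]_{p,R}<\infty$ for all $R$, and $\Phi$ is $\dH$-stable if and only if it is $\dB$-stable.
\end{thm}

\subsection{Choice of the weight function}

By a {\em weight} we mean any function $w:\Omega\to[0,\infty)$ that is zero on the diagonal.
We call it stable if the kernel embedding \eqref{eq:embedding} is stable.

\begin{cor}
\label{cor:kernel}
A weight $w$ is $\dW$-stable if and only if $[w]_{p,R}<\infty$ for all $R$.
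For point sets in $B_R$, the Lipschitz constant of \eqref{eq:embedding} lies between $C^{-1}R^{n\nu}[w]_{p,c_0R}$ and $C(1+R/\sigma)R^{n\nu}[w]_{p,R}$.
\end{cor}

\begin{proof}
Let $\phi(x)=w(x)\kG(\cdot,x)$. By \eqref{eq:gauss},
\[
|w(x)-w(y)|\le\norm{\phi(x)-\phi(y)}_{\cH}\le|w(x)-w(y)|+\frac{\sqrt2}\sigma w(x)\norm{x-y}_\infty .
\]
Comparing $x\in\Omega_R$ with its nearest diagonal point gives
\begin{equation}
\label{eq:size}
w(x)\le\tfrac12[w]_{p,R}\,\rho(x)^\nu\,\pers(x).
\end{equation}
Hence $[w]_{p,R}\le[\phi]_{p,R}\le(1+R/\sigma)[w]_{p,R}$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{cor}
\label{cor:weights}
Let $\kappa>0$.
\begin{itemize}
\item[(i)] For $\alpha>0$ and $\beta\ge0$, the weight $\arctan(\kappa(d-b)^\alpha(d+b)^\beta)$ is $\dW$-stable if and only if
\[
\alpha\ge1+\frac{n-1}2\Bigl(1-\frac1p\Bigr)\quad\text{and}\quad\alpha+\beta\ge1+n\Bigl(1-\frac1p\Bigr).
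\]
\item[(ii)] The weight $w_*=\arctan(\kappa(d^2-b^2)^{(n+1)/2})$ satisfies, for all finite $X,Y\subset B_R$ and all $q\ge0$,
\begin{multline*}
\Bigl\lVert\sum_{x\in D_q(X)}w_*(x)\kG(\cdot,x)-\sum_{y\in D_q(Y)}w_*(y)\kG(\cdot,y)\Bigr\rVert_{\cH}\\
\le C\kappa R^n\Bigl(1+\frac R\sigma\Bigr)\dB(D_q(X),D_q(Y)).
\end{multline*}
\item[(iii)] If a weight $w$ is $\dB$-stable or $\dH$-stable in some degree $1\le q\le n-1$, then $w$ is at most a constant multiple of $w_*$ on each $\Omega_R$.
\end{itemize}
\end{cor}

\begin{proof}
Put $t=(d-b)/d\in[0,1)$, so that $\rho^\nu$ is comparable to $t^{\nu(n-1)/2}d^{\nu n}$.
On $\Omega_R$, the weight in (i) is comparable to $t^\alpha d^{\alpha+\beta}$, and its gradient is $O(t^{\alpha-1}d^{\alpha+\beta-1})$.
The two conditions are therefore sufficient by Lemma \ref{lem:gradient}.
They are necessary by \eqref{eq:size}, on letting $t\to0$ and $d\to0$ separately.

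For (ii), we have $|\nabla w_*|\le C\kappa\rho$, and so $[w_*]_{\infty,R}\le C\kappa$.
By continuity this remains true when $b=0$ is allowed, which covers $q=0$.
Finally, (iii) follows from \eqref{eq:size}, because $\rho(x)\pers(x)\le(d^2-b^2)^{(n+1)/2}$.
\end{proof}

The case $\beta=0$, $p=\infty$ of (i) contains the stability theorem of \cite{KFH17} and shows that the exact condition for $w_{\rm arc}$ is $\alpha\ge n+1$.
The two conditions in (i) also explain this exponent.
It is forced by generators near the origin, while $(n+1)/2$ suffices along the rest of the diagonal.
Note that $w_*$ is just $w_{\rm arc}$ with $\alpha=(n+1)/2$ evaluated at the squared radii $(b^2,d^2)$, so it is no harder to compute.

\section{Conclusion and Discussions}

For Euclidean \v{C}ech diagrams of positive degree, the Lipschitz stability of a linear vectorization is decided by the single function $\rho$.
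The criterion does not depend on the degree, on the coefficient field, or on the bandwidth of the kernel.

Theorem \ref{thm:total} also has a geometric meaning.
For $n=3$ it gives
\[
\int_0^\infty r^2\dim H_q(X_r)\,dr\le CR^3\qquad(X\subset B_R,\ q=1,2),
\]
although the Betti numbers at a single radius can be quadratic in the number of points \cite{EP24}.

We have not tracked the dependence of $C$ on $n$.
For a fixed $R$, our lower bound concerns only generators with $d\le c_0R$.
The proofs use the convexity of $|z|^2-\dist_X(z)^2$ and say nothing about Rips filtrations.
Whether the lighter damping of $w_*$ improves a given learning task is an empirical question that we have not examined.

\appendix

\section{Total persistence}
\label{sec:total}

We prove Theorem \ref{thm:total}. Fix $X$, $q$ and $r$, and write $f=\dist_X$.
We first replace $f^2/4$ by a function $F$ with the same diagram and a Lipschitz gradient.
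Near an almost critical point far from $X$, we compare $F$ with a parabolic ridge of constant height.
We then build a random Morse approximation that is unlikely to have critical points where this comparison is good.

\subsection{Smoothing the distance function}

The function
\[
u(z):=\tfrac12(|z|^2-f(z)^2)=\max_{a\in X}\bigl(\inn az-\tfrac12|a|^2\bigr)
\]
is convex, with subdifferential $\partial u(z)=\conv\Pi_X(z)$.
Its distributional Laplacian $\mu$ is a non-negative Radon measure, and $0\le\partial_e^2u\le\mu$ for every unit vector $e$.

\begin{lem}
\label{lem:mass}
$\mu(X_{4r})\le C\,\vol(X_r)$.
\end{lem}

\begin{proof}
For $a\in X$ and almost every $z$, we have $|\nabla u(z)-a|\le f(z)+|z-a|\le2|z-a|$.
Take a smooth $\zeta\ge0$ supported in $B(a;12r)$, equal to $1$ on $B(a;6r)$, and with $|\nabla\zeta|\le C/r$.
Then
\[
\mu(B(a;6r))\le-\int\inn{\nabla\zeta}{\nabla u-a}\,dz\le Cr^n .
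\]
Let $X'\subset X$ be maximal with pairwise distances greater than $2r$.
The balls $B(a;6r)$, $a\in X'$, cover $X_{4r}$, and the balls $B(a;r)$, $a\in X'$, are disjoint subsets of $X_r$.
\end{proof}

Define
\[
F(z):=\max_{\xi\in\lR^n}\bigl(\tfrac14f(\xi)^2-\tfrac12|\xi-z|^2\bigr).
\]
The expression being maximized is strongly concave in $\xi$.
Let $P(z)$ be its maximizer, and put $P^*(z)=2z-P(z)$.

\begin{lem}
\label{lem:F}
\begin{itemize}
\item[(i)] $f^2/4\le F\le f^2/2$.
\item[(ii)] $F$ is $C^1$, with $\nabla F(z)=P(z)-z=z-P^*(z)$ and $P^*(z)\in\partial u(P(z))$.
The gradient is $1$-Lipschitz, $|\nabla F|\to\infty$ at infinity, and
\begin{equation}
\label{eq:monotone}
\inn{P(z)-P(z')}{P^*(z)-P^*(z')}\le|z-z'|^2 .
\end{equation}
\item[(iii)] The finite generators of $D_q(F)$ are the points $(b^2/4,d^2/4)$ with $(b,d)\in D_q(X)$, with the same multiplicities.
\end{itemize}
\end{lem}

\begin{proof}
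(i) Take $\xi=z$ for the lower bound, and use $f(\xi)^2\le2f(z)^2+2|\xi-z|^2$ for the upper bound.

(ii) The function $F(z)+|z|^2/2$ is the Legendre transform of the strongly convex function $|\xi|^2/4+u(\xi)/2$.
So it is $C^1$ with gradient $P(z)$, and $2z-P(z)\in\partial u(P(z))$.
In particular $P^*(z)\in\conv X$ is bounded, which gives $|\nabla F|\to\infty$.
The left side of \eqref{eq:monotone} equals $|z-z'|^2-|\nabla F(z)-\nabla F(z')|^2$, and it is non-negative because $\partial u$ is monotone.
This proves both \eqref{eq:monotone} and the Lipschitz bound.

(iii) For $t\ge0$, let $U=\{f^2/4>t\}$ and $V=\{F>t\}$, so that $U\subset V$.
The continuous map $P$ sends $V$ into $U$.
For $z'$ on the segment $[z,P(z)]$ we have
\[
F(z')\ge\tfrac14f(P(z))^2-\tfrac12|P(z)-z'|^2\ge F(z),\qquad
\tfrac14f(z')^2\ge\tfrac14f(z')^2-\tfrac12|z'-z|^2\ge\tfrac14f(z)^2,
\]
where the last step uses concavity.
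Hence the straight-line homotopy from the identity to $P$ preserves both $U$ and $V$, and $U\hookrightarrow V$ is a homotopy equivalence.
The complements of $U$ and $V$ are compact and semialgebraic, hence triangulable.
By the naturality of Alexander duality \cite{Ha02}, the inclusion $\{F\le t\}\hookrightarrow X_{2\sqrt t}$ induces isomorphisms in cohomology, and so in homology over a field.
These inclusions are compatible as $t$ varies.
\end{proof}

\subsection{Approximation at unit scale}

Let $\vartheta:\lR\to[0,1]$ be the $C^4$ function with $\vartheta=0$ on $(-\infty,0]$, $\vartheta=1$ on $[1,\infty)$, and $\vartheta'(t)=630\,t^4(1-t)^4$ on $[0,1]$.
The functions
\[
\chi_k(z)=\prod_{i=1}^n\bigl(\vartheta(z_i-k_i+1)-\vartheta(z_i-k_i)\bigr),\qquad k\in\lZ^n,
\]
form a partition of unity, and $\chi_k$ is supported in $k+[-1,1]^n$.
For a continuous function $G$, let $\pi_kG$ be its orthogonal projection in $L^2(k+[-1,1]^n)$ onto the polynomials of degree at most $2$, and put $SG=\sum_k\chi_k\,\pi_kG$.

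A {\em cube} will mean a closed unit cube $Q$ with vertices in $\lZ^n$, and $3Q$ is the concentric cube of side $3$.
The operator $S$ is linear and fixes the polynomials of degree at most $2$.
The function $SG$ is $C^4$, and on each cube it is a polynomial of degree at most $C$.
The coefficients of $\pi_kG$ are integrals of $G$ against bounded functions, so
\begin{equation}
\label{eq:spline}
\sup_Q\bigl(|SG|+|\nabla SG|+\norm{\nabla^2SG}\bigr)\le C\int_{3Q}|G|,
\end{equation}
where $\nabla^2$ is the Hessian.
Put $g=SF$.
Applying \eqref{eq:spline} to $F$ minus its first-order Taylor polynomial at a point of $Q$, we find $C_1=C_1(n)$ such that
\[
|g-F|\le C_1,\qquad|\nabla g-\nabla F|\le C_1\qquad\text{on }\lR^n .
\]
We fix the constants
\[
\Lambda=C_1+2+2\sqrt n,\qquad T=16(n+1)\Lambda,\qquad K=2\Lambda+T .
\]
Call a cube $Q$ {\em active} if it contains a point $z_Q$ with
\[
|\nabla F(z_Q)|\le C_1+2\qquad\text{and}\qquad 2K\le f(z_Q)\le2r .
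\]
There are finitely many active cubes.
For each of them, fix such a point and put $r_Q=f(z_Q)$ and $B_Q=B(z_Q;K)$.
Then $r_Q/2\le f\le2r_Q$ on $B_Q$.

\begin{lem}
\label{lem:ridge}
There is $C_2=C_2(n)$ with the following property.
For every active cube $Q$, the number
\[
\tau_Q:=\frac{C_2}{r_Q}\int_{B_Q}\bigl(|\nabla F|+f^{-1/2}\bigr)\,d\mu
\]
is positive, and there are a point $o$, a unit vector $e$ and $c\in\lR$ such that
\[
g(z)=c-\tfrac12\inn{z-o}{e}^2+E(z),\qquad |E|,\ |\nabla E|,\ \norm{\nabla^2E}\le\tau_Q\ \text{ on }Q .
\]
\end{lem}

\begin{proof}
{\em Step 1: the direction.}
Put $o=P(z_Q)$ and $o^*=P^*(z_Q)$.
Then $|o-z_Q|\le C_1+2$, $f(o)\ge r_Q/2\ge K$, and $|o-o^*|\le2(C_1+2)\le f(o)/2$.
By Carath\'eodory's theorem, $o^*$ is a convex combination of points of $\Pi_X(o)$ in which some point $a_0$ has coefficient at least $1/(n+1)$.
Hence both points $o^*\pm(a_0-o^*)/(n+1)$ lie in $\conv\Pi_X(o)$.
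Since $|a_0-o^*|\ge f(o)/2$, the unit vector $e$ in the direction of $a_0-o^*$ satisfies
\begin{equation}
\label{eq:segment}
o^*\pm\ell e\in\partial u(o),\qquad\ell:=\frac{f(o)}{2(n+1)}\ge\frac{r_Q}{C}.
\end{equation}
We use the coordinates $z=o+\xi+te$ with $\xi\in e^\perp$, and write $F(\xi,t)$ for $F(z)$.
The cylinder $\{|\xi|\le\Lambda,\ |t|\le T\}$ contains $3Q$, and the larger cylinder $\{|\xi|\le\Lambda+1,\ |t|\le T\}$ lies in $B_Q$.

{\em Step 2: $F$ is almost parabolic in $t$.}
The monotonicity of $\partial u$, applied to $P^*(z)\in\partial u(P(z))$ and to both points in \eqref{eq:segment}, gives with \eqref{eq:monotone}
\[
\ell\,|\inn{P(z)-o}{e}|\le\inn{P(z)-o}{P^*(z)-o^*}\le|z-z_Q|^2 .
\]
As $\partial_tF=\inn{P(z)-o}{e}-t$, it follows that $|\partial_tF+t|\le C/r_Q$ on $B_Q$.
So
\[
W(\xi,t):=F(\xi,t)-F(\xi,0)+\tfrac12t^2
\]
satisfies $|W|\le C/r_Q$ on the larger cylinder.
Moreover $\nabla_\xi W$ is $2$-Lipschitz in $\xi$.
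Taylor's formula with a step $s=r_Q^{-1/2}\le1$ gives $s|\nabla_\xi W|\le C/r_Q+s^2$ on the smaller cylinder.
Thus, for $|\xi|\le\Lambda$,
\begin{equation}
\label{eq:slope}
|\nabla_\xi F(\xi,0)|+r_Q^{-1}\le C\,m(\xi),\qquad
m(\xi):=\min_{|t|\le T}\bigl(|\nabla F|+f^{-1/2}\bigr)(\xi,t).
\end{equation}

{\em Step 3: every line of the cylinder carries mass.}
For $|\xi|\le\Lambda$, consider the convex function
\[
u_\xi(t)=u(o+\xi+te)-u(o)-\inn{o^*}{\xi+te}.
\]
By \eqref{eq:segment}, $u_\xi(t)\ge\ell|t|$.
For $a\in\Pi_X(o+\xi)$ we have $|a-o^*|\le f(o)+2\Lambda+f(o)/2\le4f(o)$, and so
\[
u_\xi(0)\le\inn{a-o^*}{\xi}\le4f(o)\Lambda=\ell T/2 .
\]
Therefore $u_\xi'(T-)\ge\ell/2$ and $u_\xi'(-T+)\le-\ell/2$, and the measure $u_\xi''$ has mass at least $\ell$ on $(-T,T)$.
By Fubini's theorem, $\partial_e^2u$ is the integral of the measures $u_\xi''$ over $\xi$.
Since $\partial_e^2u\le\mu$, we obtain
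\begin{equation}
\label{eq:slice}
0<\ell\int_{|\xi|\le\Lambda}m(\xi)\,d\xi\le\int_{B_Q}\bigl(|\nabla F|+f^{-1/2}\bigr)\,d\mu .
\end{equation}

{\em Step 4.}
Let $c$ be the mean of $F(\xi,0)$ over $|\xi|\le\Lambda$.
The $L^1$ Poincar\'e inequality on this ball and \eqref{eq:slope} give
\[
\int_{3Q}\bigl|F-c+\tfrac12t^2\bigr|
\le C\int_{|\xi|\le\Lambda}\bigl(|F(\xi,0)-c|+r_Q^{-1}\bigr)\,d\xi
\le C\int_{|\xi|\le\Lambda}m(\xi)\,d\xi .
\]
Since $S$ fixes quadratic polynomials, $E=S(F-c+t^2/2)$.
The lemma now follows from \eqref{eq:spline}, \eqref{eq:segment} and \eqref{eq:slice}.
\end{proof}

\subsection{A Morse function with few critical points}

\begin{lem}
\label{lem:morse}
There is a $C^3$ function $\Psi$ with $|\Psi-F|\le\Lambda$ whose critical points are non-degenerate, finite in number, and contained in $\{|\nabla F|\le C_1+2\}$, and for which
\[
\sum_{Q\text{ active}}r_Q\,N_Q\le C\sum_{Q\text{ active}}r_Q\,\tau_Q ,
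\]
where $N_Q$ is the number of critical points of $\Psi$ in $Q$.
\end{lem}

\begin{proof}
{\em Step 1: construction.}
Fix $0<\eta<1$ with $\eta\le\tau_Q$ for all active $Q$.
For $\omega\in[0,1]$, define a staircase $J:\lR\to\lR$ by
\[
J(\omega+j+t)=\omega+j+1+\vartheta(t/\eta)\qquad(j\in\lZ,\ 0\le t\le1).
\]
It is $C^4$ and non-decreasing, $0\le J(t)-t\le2$, and $J'=0$ outside $\omega+\lZ+(0,\eta)$.
Put
\[
\chi=\vartheta(|\nabla g|^2-1),\qquad\Psi_0=\chi\,g+(1-\chi)\,J(g).
\]
The set $A=\{|\nabla g|\le2\}$ is compact and contained in $\{|\nabla F|\le C_1+2\}$, and $\Psi_0=g$ outside $A$.
Fix a smooth compactly supported function $\zeta$ equal to $1$ near $A$, and let
\[
\Psi(z)=\Psi_0(z)-\zeta(z)\inn vz .
\]
Here $\omega$ is uniformly distributed in $[0,1]$, and $v$ is independent of $\omega$ and uniformly distributed in a ball around $0$.
This ball is chosen so small that $\zeta(z)\inn vz$ and its gradient are bounded by $1$.

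Then $|\Psi-F|\le C_1+3\le\Lambda$, and the critical points of $\Psi$ are the solutions of $\nabla\Psi_0=v$ in $A$.
By Sard's theorem for $\nabla\Psi_0$, almost surely they are all non-degenerate, and hence finite in number.
Also $v\ne0$ almost surely. We assume both from now on.

{\em Step 2: $N_Q\le C$.}
On an active cube, $g$ is a polynomial of degree at most $C$ and $|\nabla g|\le C$.
So $g(Q)$ meets at most $C$ of the intervals on which $J$ is given by a single polynomial, and $\vartheta$ has three such intervals.
Hence there is a list of at most $C$ polynomials of degree at most $C$ such that, at each point of $Q\cap A$, the function $\Psi$ agrees with one of them to second order.
By B\'ezout's theorem, each of these polynomials has at most $C$ non-degenerate critical points.

{\em Step 3: the probability that $N_Q>0$.}
Use the notation of Lemma \ref{lem:ridge}, with $\tau=\tau_Q$.
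Let $z\in Q$ be a critical point of $\Psi$, and put $t=\inn{z-o}{e}$.
At $z$,
\[
v=\nabla\Psi_0=\lambda_1\nabla g+\lambda_2\bigl(-\nabla^2g\,\nabla g\bigr),
\]
where
\[
\lambda_1=\chi+(1-\chi)J'(g)\ge0,\qquad\lambda_2=2\,(J(g)-g)\,\vartheta'(|\nabla g|^2-1)\ge0 .
\]
By Lemma \ref{lem:ridge},
\[
\nabla g=-te+\nabla E,\qquad-\nabla^2g\,\nabla g=-te+\inn{\nabla E}{e}e-\nabla^2E\,\nabla g .
\]
Since $|\nabla g(z)|\le2$, both vectors are within $3\tau$ of $-te$.
As $v\neq0$, we have $\lambda_1+\lambda_2>0$, and the convex combination $v/(\lambda_1+\lambda_2)$ is also within $3\tau$ of $-te$.
Let $s\in[0,1]$ be the sine of the angle between $v$ and $e$.
The distance from $-te$ to the line $\lR v$ is $|t|s$, so $|t|s\le3\tau$.

Suppose that $s\ge6\tau$.
Then $|\nabla g|\le|t|+\tau\le\frac12+\frac16<1$, so $\chi=\lambda_2=0$ and $J'(g(z))=\lambda_1>0$.
Since $|g(z)-c|\le\tau+t^2/2$ and $\eta\le\tau$, this forces
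\begin{equation}
\label{eq:event}
\dist(c-\omega,\lZ)\le2\tau+5\tau^2/s^2 .
\end{equation}
Thus $N_Q>0$ implies that $s<6\tau$ or \eqref{eq:event} holds.
The quantities $c$, $e$ and $\tau$ are not random.
Given $v$, this event therefore has probability at most $4\tau+\min\{1,36\tau^2/s^2\}$.
Because $n\ge2$, we have $\mathbb P(s<\ee)\le C\ee$ for all $\ee>0$, and so
\[
\mathbb E\min\{1,36\tau^2/s^2\}=\int_0^1\mathbb P\bigl(s<6\tau y^{-1/2}\bigr)\,dy\le C\tau .
\]

By Steps 2 and 3, $N_Q$ is almost surely at most $C$ times the indicator of an event of probability at most $C\tau_Q$.
Multiplying by $r_Q$, summing and taking expectations, we find a pair $(\omega,v)$ with the required properties.
\end{proof}

\subsection{Summation over the scales}

\begin{proof}[Proof of Theorem \ref{thm:total}]
For $h>0$, let $D^h$ be the multiset of generators of $D_q(X)$ with $d\le r$ and $d^2-b^2\ge(4Kh)^2$.

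We first treat $h=1$. Let $\Psi$ be as in Lemma \ref{lem:morse}.
By Lemma \ref{lem:F}(iii), each $(b,d)\in D^1$ gives a generator of $D_q(F)$ with persistence at least $4K^2>2\Lambda$.
Proposition \ref{prop:bottleneck} matches it with a generator of $D_q(\Psi)$ whose death is within $\Lambda$ of $d^2/4$.
By Morse theory, the number of generators of $D_q(\Psi)$ dying at a given level is at most the number of critical points at that level.
So we can assign to the generators $(b,d)\in D^1$ distinct critical points $z$ of $\Psi$ with
\[
|F(z)-d^2/4|\le2\Lambda\le d^2/8 .
\]
Lemma \ref{lem:F}(i) then gives $2K\le d/2\le f(z)\le2d\le2r$.
Hence a cube $Q$ containing $z$ is active, and $r_Q\ge f(z)/2\ge d/4$.

The balls $B_Q$ have overlap at most $C$.
On each of them, $1\le f\le4r$ and $|\nabla F|\le C_1+2+K\le2K$.
Therefore
\[
\sum_{(b,d)\in D^1}d\le4\sum_{Q\text{ active}}r_QN_Q
\le C\int_{\{|\nabla F|\le2K,\ 1\le f\le4r\}}\bigl(|\nabla F|+f^{-1/2}\bigr)\,d\mu .
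\]
Now apply this inequality to $X/h$ and $r/h$.
Under this scaling, $f$ and $|\nabla F|$ are divided by $h$, and the mass of $\mu$ is divided by $h^n$.
We get
\[
h^{n-1}\sum_{(b,d)\in D^h}d\le C\int_{\{|\nabla F|\le2Kh,\ h\le f\le4r\}}\Bigl(\frac{|\nabla F|}h+\sqrt{\frac hf}\,\Bigr)\,d\mu ,
\]
where $F$, $f$ and $\mu$ are those of $X$ and do not depend on $h$.

Finally, sum over $h=2^j$, $j\in\lZ$.
On the left, each generator with $d\le r$ belongs to $D^h$ for some $h>\sqrt{d^2-b^2}/(8K)$, so it contributes at least $\rho(b,d)/C$.
On the right, at each point of $X_{4r}$ we have two geometric series,
\[
\sum_{h\ge|\nabla F|/(2K)}\frac{|\nabla F|}h\le4K,\qquad\sum_{h\le f}\sqrt{\frac hf}\le4 .
\]
The total is thus at most $C\mu(X_{4r})$, and Lemma \ref{lem:mass} proves the first assertion.
For the second, take $r=R$ and note that $X_R\subset B_{2R}$.
\end{proof}

\section{Lemmata for Proposition \ref{prop:lower}}
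\label{sec:lemmata}

Here $1\le q\le n-1$, and a diagram consisting of a diagonal point is understood to be empty.

\begin{lem}
\label{lem:single}
Let $0<t'\le t\le\pi/2$ and $d,d'\in(0,R]$.
There are finite sets $X\subset B_d$ and $Y\subset B_{d'}$ with
\[
D_q(X)=\{(d\sin t,d)\},\quad D_q(Y)=\{(d'\sin t',d')\},\quad\dH(X,Y)\le|d-d'|+2R(t-t').
\]
\end{lem}

\begin{proof}
Let $S$ be a finite subset of the unit sphere $\mathbb S^q\subset\lR^{q+1}\subset\lR^n$ with geodesic covering radius $t\le\pi/2$.
The sets $S_r$ deformation retract onto their intersections with $\lR^{q+1}$, so we compute there.
For $r<1$, a ray from the origin meets $B(a;r)$, $a\in S$, exactly when its angle with $a$ is at most $\arcsin r$.
The intersection is then a segment containing the point of norm $\sqrt{1-r^2}$.
Hence radial projection is a homotopy equivalence from $S_r$ to the union of the caps of radius $\arcsin r$ around $S$.
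This union has $H_q=0$ unless it is the whole sphere.
For $r\ge1$, $S_r$ is star-shaped. Thus $D_q(S)=\{(\sin t,1)\}$.

Let $0<t'<t$.
The closed $2(t-t')$-neighborhood of $S$ in $\mathbb S^q$ has covering radius less than $t'$, and so does a sufficiently dense finite subset of it containing $S$.
Slide each point of this subset along a geodesic to a nearest point of $S$.
The covering radius varies continuously and ends at $t$.
At some moment we obtain a set $S'$ with covering radius $t'$, and $\dH(S,S')\le2(t-t')$.

Starting from an antipodal pair, this argument also shows that every covering radius in $(0,\pi/2]$ occurs.
Take $X=dS$ and $Y=d'S'$, with $S'=S$ if $t'=t$.
\end{proof}

We say that $x=(b,d)$ is {\em isolated with multiplicity $N$} in a diagram if it occurs exactly $N\ge1$ times and no other generator has $b$ or $d$ as a coordinate.

\begin{lem}
\label{lem:many}
Let $0<b<d\le c_0R$.
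There is a finite set $Z\subset B_{R/2}$ such that $x=(b,d)$ is isolated in $D_q(Z)$ with multiplicity $N\ge R^n/(C\rho(x))$.
\end{lem}

\begin{proof}
Put $h=\sqrt{d^2-b^2}$, so that $\rho(x)=dh^{n-1}$.

{\em Case 1: $b^2<2nh^2$.}
Then $d^n\le C\rho(x)$.
Take $X\subset B_d$ with $D_q(X)=\{x\}$ from Lemma \ref{lem:single}, and let
\[
Z=X+6d\,\{0,\dots,m\}^n,\qquad m=\lfloor c_0R/d\rfloor .
\]
This set lies in $B_{R/2}$.
For $r<2d$, the set $Z_r$ is a disjoint union of $N=(m+1)^n$ translates of $X_r$.
So $D_q(Z)$ consists of $N$ copies of $x$ and of generators born at $2d$ or later.

{\em Case 2: $b^2\ge2nh^2$.}
Define $s>0$ by $s^2=b^2-(q-1)h^2$, so that $nh^2<s^2\le b^2$. Let
\[
Z=\bigl(2h\,\{0,\dots,m\}^{n-1}\bigr)\times\bigl(2s\,\{0,\dots,m'\}\bigr),\qquad m=\lfloor c_0R/h\rfloor,\quad m'=\lfloor c_0R/s\rfloor .
\]
This set lies in $B_{R/2}$ and is the vertex set of a grid of boxes.
Let $K_r\subset Z_r$ be the union of the cells of the grid with circumradius at most $r$.

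Cover $K_r$ and $Z_r$ by the closed Voronoi cells of $Z$.
A non-empty intersection of Voronoi cells is the face dual to a cell of the grid.
It meets $K_r$, and likewise $Z_r$, exactly when that cell has circumradius at most $r$.
In that case both intersections are star-shaped about the center of the cell.
By the nerve lemma, $K_r\hookrightarrow Z_r$ is a homotopy equivalence.

Let $G^{j}$ be the $j$-skeleton of one horizontal $(n-1)$-dimensional layer of the grid.
Its reduced homology is concentrated in degree $j$, and it is contractible for $j\ge n-1$.
Horizontal $j$-cells enter $K_r$ at $r^2=jh^2$, and their products with vertical edges enter at $r^2=s^2+jh^2$.
Hence the generators of degree $q$ born before $s$ die at $\sqrt{q+1}\,h<s$.

For $s^2+jh^2\le r^2<s^2+(j+1)h^2$, the complex $K_r$ does not change.
It consists of contractible layers joined by cylinders over $G^j$, so it is homotopy equivalent to a wedge of $m'$ suspensions of $G^j$.
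Its $q$-th homology vanishes unless $j=q-1$, that is, unless $b\le r<d$.
Thus $x$ is isolated with multiplicity $N=m'\dim\tilde H_{q-1}(G^{q-1})$.
The boundaries of the $q$-cells of a layer parallel to the first $q$ axes are linearly independent cycles in $G^{q-1}$.
Therefore $N\ge m'm^{n-1}\ge R^n/(Cdh^{n-1})$.
\end{proof}

The last lemma gives each critical point its own nearest points, so that the critical values can be moved independently.

\begin{lem}
\label{lem:move}
Let $x=(b,d)$ be isolated with multiplicity $N$ in $D_q(Z)$.
For every sufficiently small $\ee>0$ there are $\delta_0>0$, a diagram $D'$, and finite sets $X^\delta\subset Z_{2\ee}$, $\delta=(\delta_1,\delta_2)\in[0,\delta_0]^2$, such that $\dH(X^\delta,X^0)\le\norm\delta_\infty$ and $D_q(X^\delta)$ consists of $D'$ and $N$ copies of $x-(\ee,\ee)-\delta$.
\end{lem}

\begin{proof}
Let $\mathcal C$ be the set of critical points $c$ of $Z$ with positive value $r_c$.
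For $c\in\mathcal C$ and $a\in\Pi_Z(c)$, put $e_{a,c}=(c-a)/r_c$, and let $V$ be the finite set of these unit vectors.
The pair $(a,e_{a,c})$ determines $c$, because a point strictly between $a$ and $c$ has $a$ as its only nearest point and is not critical.
Put $\delta_c=\delta_1$ if $r_c=b$, $\delta_c=\delta_2$ if $r_c=d$, and $\delta_c=0$ otherwise.
For $\delta\in[0,\ee^2]^2$, define
\[
X^\delta=(Z+\ee V)\cup\{a+(\ee+\delta_c)e_{a,c}\mid c\in\mathcal C,\ a\in\Pi_Z(c)\}.
\]
Then $X^0=Z+\ee V\subset X^\delta$, $\dH(X^0,Z)\le\ee$ and $\dH(X^\delta,X^0)\le\norm\delta_\infty$.
We determine the critical values of $X^\delta$ for small $\ee$.

{\em Step 1: near a point $c\in\mathcal C$.}
The squared distance from a point $z$ near $c$ to a point $a+\ee'e$ of $X^\delta$, where $a\in Z$, $e\in V$ and $\ee\le\ee'\le\ee+\ee^2$, is
\[
|z-a|^2-2\ee\inn{z-a}{e}+O(\ee^2).
\]
For $a\in\Pi_Z(c)$, the vector $e_{a,c}$ is the unique maximizer of $\inn{c-a}{e}$ over $V$.
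Hence there is a neighborhood $U_c$ of $c$, independent of $\ee$ and $\delta$, in which for small $\ee$ all nearest points of $X^\delta$ belong to
\[
\{a+(\ee+\delta_c)e_{a,c}\mid a\in\Pi_Z(c)\}=c+\Bigl(1-\frac{\ee+\delta_c}{r_c}\Bigr)\bigl(\Pi_Z(c)-c\bigr).
\]
This is a homothetic copy of $\Pi_Z(c)$ with center $c$ and ratio close to $1$.
The set $\Pi_Z(c)$ has finitely many critical points, and $c$ is one of them.
After shrinking $U_c$, independently of $\ee$ and $\delta$, we conclude that $c$ is the only critical point of $X^\delta$ in $U_c$.
Its value is $r_c-\ee-\delta_c$.

{\em Step 2: the other critical points.}
As $\ee\to0$, every limit of critical points of the sets $X^\delta$ is critical for $Z$, and so lies in $\mathcal C\cup Z$.
Thus, for small $\ee$, any critical point $z\notin\mathcal C$ of $X^\delta$ is so close to some $a\in Z$ that all its nearest points lie in $B(a;\ee+\norm\delta_\infty)$.
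Then $z$ lies in this ball too, and its value is at most $3\ee$.
If all its nearest points belong to $X^0$, it is critical for $X^0$ with the same value.
Otherwise one of them is $a+\ee'e$ with $\ee'>\ee$.
Comparison with the point $a+\ee e\in X^0$ gives $\inn{z-a}{e}\ge\ee$, and hence
\[
\dist_{X^\delta}(z)^2\le|z-a-\ee e|^2\le(\ee+\norm\delta_\infty)^2-\ee^2 .
\]
For fixed $\ee$, these exceptional values tend to $0$ with $\delta$.

Let $4r_1$ be the least distance between two points of $X^0$.
If $r\le r_1$ and $\norm\delta_\infty<r_1$, each component of $(X^\delta)_r$ is a union of at most two balls, so $H_q((X^\delta)_r)=0$.
For small $\delta$, the exceptional values are therefore not coordinates of generators.
We conclude that all coordinates in $D_q(X^\delta)$ belong to
\[
\Sigma^\delta=\Sigma\cup\{r_c-\ee-\delta_c\mid c\in\mathcal C\},
\]
where $\Sigma\subset[0,3\ee]$ is a finite set independent of $\delta$.

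{\em Step 3: the diagrams.}
Let $10\ee$ be less than all gaps between distinct critical values of $Z$, including the value $0$.
By Proposition \ref{prop:bottleneck}, there is a matching of $D_q(Z)$ and $D_q(X^0)$ that moves points by at most $\ee$.
By the description of $\Sigma^0$, it sends every copy of $x$ to $x-(\ee,\ee)$.
Conversely, a generator of $D_q(X^0)$ with a coordinate $b-\ee$ or $d-\ee$ has persistence greater than $2\ee$.
It is matched to a generator of $D_q(Z)$ with a coordinate $b$ or $d$, which must be a copy of $x$.
So $x-(\ee,\ee)$ is isolated with multiplicity $N$ in $D_q(X^0)$.
Let $D'$ consist of the remaining generators.

Finally, let $\delta_0\le\ee^2$ be so small that Step 2 applies and $10\delta_0$ is less than all gaps in $\Sigma^0$.
A matching of $D_q(X^0)$ and $D_q(X^\delta)$ that moves points by at most $\norm\delta_\infty$ matches no generator to the diagonal.
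It sends each coordinate in $\Sigma^0$ to the only element of $\Sigma^\delta$ within that distance.
Hence it fixes $D'$ and sends $x-(\ee,\ee)$ to $x-(\ee,\ee)-\delta$.
\end{proof}

\begin{thebibliography}{CdSGO16}

\bibitem[ACD24]{ACD24}
C.~Arnal, D.~Cohen-Steiner, and V.~Divol.
\newblock Wasserstein convergence of \v{C}ech persistence diagrams for samplings of submanifolds.
\newblock arXiv:2406.14919, 2024.

\bibitem[BPP$^+$26]{BPPPSS26}
L.~Buhovsky, J.~Payette, I.~Polterovich, L.~Polterovich, E.~Shelukhin, and V.~Stojisavljevi\'c.
\newblock Coarse nodal count and topological persistence.
\newblock {\em J. Eur. Math. Soc.}, 28:3131--3202, 2026.

\bibitem[CdSGO16]{CdSGO16}
F.~Chazal, V.~de~Silva, M.~Glisse, and S.~Oudot.
\newblock {\em The Structure and Stability of Persistence Modules}.
\newblock Springer, 2016.

\bibitem[CEH07]{CEH07}
D.~Cohen-Steiner, H.~Edelsbrunner, and J.~Harer.
\newblock Stability of persistence diagrams.
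\newblock {\em Discrete Comput. Geom.}, 37:103--120, 2007.

\bibitem[CEHM10]{CEHM10}
D.~Cohen-Steiner, H.~Edelsbrunner, J.~Harer, and Y.~Mileyko.
\newblock Lipschitz functions have $L_p$-stable persistence.
\newblock {\em Found. Comput. Math.}, 10:127--139, 2010.

\bibitem[DL21]{DL21}
V.~Divol and T.~Lacombe.
\newblock Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport.
\newblock {\em J. Appl. Comput. Topol.}, 5:1--53, 2021.

\bibitem[DP19]{DP19}
V.~Divol and W.~Polonik.
\newblock On the choice of weight functions for linear representations of persistence diagrams.
\newblock {\em J. Appl. Comput. Topol.}, 3:249--283, 2019. arXiv:1807.03678.

\bibitem[Ede99]{Ed99}
H.~Edelsbrunner.
\newblock Deformable smooth surface design.
\newblock {\em Discrete Comput. Geom.}, 21:87--115, 1999.

\bibitem[ELZ02]{ELZ02}
H.~Edelsbrunner, D.~Letscher, and A.~Zomorodian.
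\newblock Topological persistence and simplification.
\newblock {\em Discrete Comput. Geom.}, 28:511--533, 2002.

\bibitem[EP23]{EP24}
H.~Edelsbrunner and J.~Pach.
\newblock Maximum Betti numbers of \v{C}ech complexes.
\newblock arXiv:2310.14801, 2023.

\bibitem[FA26]{FA26}
C.~Fanning and M.~E. Aktas.
\newblock On the spectral synthesis of Lipschitz vectorizations of persistence diagrams.
\newblock arXiv:2607.16957, 2026.

\bibitem[Fu85]{Fu85}
J.~H.~G. Fu.
\newblock Tubular neighborhoods in Euclidean spaces.
\newblock {\em Duke Math. J.}, 52:1025--1046, 1985.

\bibitem[GP68]{GP68}
E.~N. Gilbert and H.~O. Pollak.
\newblock Steiner minimal trees.
\newblock {\em SIAM J. Appl. Math.}, 16:1--29, 1968.

\bibitem[Gro93]{Gr93}
K.~Grove.
\newblock Critical point theory for distance functions.
\newblock {\em Proc. Sympos. Pure Math.}, 54(3):357--385, 1993.

\bibitem[Gui26]{Gu26}
T.~Guillaume.
\newblock Holes in planar parallel sets: an integrated Betti-number bound and its pointwise failure.
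\newblock arXiv:2609.31691, 2026.

\bibitem[Hat02]{Ha02}
A.~Hatcher.
\newblock {\em Algebraic Topology}.
\newblock Cambridge University Press, 2002.

\bibitem[KFH17]{KFH17}
G.~Kusano, K.~Fukumizu, and Y.~Hiraoka.
\newblock Kernel method for persistence diagrams via kernel embedding and weight factor.
\newblock arXiv:1706.03472, 2017.

\bibitem[LL86]{LL86}
J.-M. Lasry and P.-L. Lions.
\newblock A remark on regularization in Hilbert spaces.
\newblock {\em Israel J. Math.}, 55:257--266, 1986.

\bibitem[RHBK15]{RHBK15}
J.~Reininghaus, S.~Huber, U.~Bauer, and R.~Kwitt.
\newblock A stable multi-scale kernel for topological machine learning.
\newblock In {\em Proc. IEEE CVPR}, pages 4741--4748, 2015.

\bibitem[RZ19]{RZ20}
J.~Rataj and L.~Zaj\'i\v{c}ek.
\newblock Smallness of the set of critical values of distance functions in two-dimensional Euclidean and Riemannian spaces.
\newblock arXiv:1903.09492, 2019.

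\bibitem[ST20]{ST20}
P.~Skraba and K.~Turner.
\newblock Wasserstein stability for persistence diagrams.
\newblock arXiv:2006.16824, 2020.

\bibitem[Yom83]{Yo83}
Y.~Yomdin.
\newblock The geometry of critical and near-critical values of differentiable mappings.
\newblock {\em Math. Ann.}, 264:495--515, 1983.

\end{thebibliography}

\end{document}
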